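# Recovering an Elliptical Predictive Distribution by Reconciliation: A Proof Without Whitening

Claude

*Autonomous unpublished manuscript*

**Abstract**

Forecast reconciliation maps forecasts of linearly constrained series to forecasts that obey the constraints. Panagiotelis et al. (2023) showed that an affine map can turn an elliptical base forecast into the true elliptical predictive distribution. Their proof factorises the base scale matrix and inverts the factor. We give a proof that does neither, and rests on one dimension count and one identity. It assumes that the two distributions share a characteristic generator, and that the rank of the base scale matrix is at least that of the true one. Singular matrices need no separate treatment. The original statement omits these assumptions, but both are necessary (the first up to rescaling) unless the truth is a point mass. For unbiased base forecasts with the correct generator and a nonsingular scale matrix, the same construction determines when a projection recovers a truth that is not a point mass.

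**Keywords:** Forecasting, Hierarchical Time Series, Elliptical Distributions, Rank-One Updates.

## 1 Introduction

Forecasts of sales, tourism or electricity generation are often needed both for individual series and for their totals. When produced separately, these *base* forecasts rarely add up. Reconciliation corrects this afterwards, usually by a projection such as OLS (Hyndman et al., 2011) or MinT (Wickramasuriya et al., 2019).

Panagiotelis et al. (2023), hereafter PGAH, carried this idea over to probabilistic forecasts by applying the reconciliation map to the whole base distribution. Their central result, Theorem 4.3, says that in the elliptical case some affine map returns the true predictive distribution, however wrong the base location and scale may be. An earlier version is in Gamakumara et al. (2018). Later work includes the log score optimality of MinT among projections for Gaussian forecasts (Wickramasuriya, 2021), and a comparison of reconciliation by mapping with reconciliation by conditioning (Hu and Kang, 2026).

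The proof in PGAH is the simplest earlier one known to us. It uses whitening (see Kessy et al., 2018): the base forecast is standardised by an inverse square root of its scale matrix, then multiplied by a square root of the true scale matrix padded with zeros. This argument is short, but it has two limitations. The inverse does not exist for singular base scale matrices, which the theorem is meant to include. Also, matching location and scale matches the distributions only if their generators agree, a requirement that PGAH mention informally in their conclusions.

This paper makes three contributions. First, we prove the recovery theorem, for a common generator and a base scale matrix of sufficient rank, without factorising or inverting that matrix. Second, we show that these assumptions exclude no case in which recovery is possible, apart from a rescaling of the generator and the trivial case of a point mass. Third, for unbiased base forecasts with the correct generator and nonsingular scale, we sharpen the projection result of PGAH (their Theorem 4.4).

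The device we use is borrowed from low-rank semidefinite programming. There, a rank-deficient matrix $Y$ is perturbed along a null direction so as to add a positive semidefinite term to $YY'$ (Burer and Monteiro, 2003; Journée et al., 2010, proof of Theorem 6 in the arXiv version). We are not aware of its earlier use for reconciliation.

Section 2 summarises the results and Section 3 fixes notation. Section 4 gives the proof, compares it with whitening and states the two further results. Section 5 concludes.

## 2 Outline of Main Results

Suppose there are $n$ series, of which $m<n$ are at the bottom level. Recovery comes down to finding an $m\times n$ matrix $G$ that converts the base scale matrix $\hat\Sigma$ into the true bottom-level scale matrix $\Omega$, in the sense that $G\hat\Sigma G'=\Omega$.

- For nonsingular $\hat\Sigma$ the idea takes three sentences. Whatever $G$ is, the system $G\hat\Sigma u=0$ has more unknowns than equations, so it has a solution with $u'\hat\Sigma u=1$. Adding $au'$ to $G$ then adds exactly $aa'$ to $G\hat\Sigma G'$. Every scale matrix is a sum of terms $aa'$, so every $\Omega$ can be reached from $G=0$.
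- **Theorem 4.1** runs this argument for every $\hat\Sigma$ of rank at least that of $\Omega$. It gives recovery when the generators agree.
- **Theorem 4.2** shows that, unless the truth is a point mass, recovery requires this rank condition and agreement of the generators up to rescaling.
- **Theorem 4.3** assumes an unbiased base forecast with the correct generator and nonsingular scale, and a truth that is not a point mass. A projection then suffices exactly when $\Omega$ exceeds the MinT scale matrix by a positive semidefinite matrix of rank at most $n-m$.

## 3 Hierarchical elliptical forecasts

### 3.1 Coherence and reconciliation

Let $S$ be an $n\times m$ matrix of rank $m<n$ with column space $\mathfrak s$, and fix $J$ with $JS=I$. A random vector $y$ with the true predictive distribution is *coherent*, meaning that $y\in\mathfrak s$ almost surely. Thus $y=Sb$, where $b=Jy$ holds the bottom-level series.

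Let $\hat y$ have the base distribution. Given an $m$-vector $d$ and an $m\times n$ matrix $G$, the reconciled forecast is the distribution of $S(d+G\hat y)$. It *recovers the truth* if it equals the distribution of $y$, or equivalently if $d+G\hat y$ has the distribution of $b$. The map is a *projection* if $d=0$ and $GS=I$.

### 3.2 Elliptical distributions and scale matrices

We write $x\sim\mathcal E(\mu,\Sigma,\phi)$ if $\Sigma$ is symmetric positive semidefinite and

$$\mathrm E\,e^{it'x}=e^{it'\mu}\,\phi(t'\Sigma t)\qquad\text{for all }t.$$

Here $\mu$ is the location, $\Sigma$ the scale matrix and $\phi$ the characteristic generator (Cambanis et al., 1981). No density or moments are assumed. Substituting $G't$ for $t$ gives

$$d+Gx\sim\mathcal E(d+G\mu,\;G\Sigma G',\;\phi).\tag{1}$$

In particular, if $y\sim\mathcal E(\mu,\Sigma,\phi)$ then $b\sim\mathcal E(\beta,\Omega,\phi)$, where $\beta=J\mu$ and $\Omega=J\Sigma J'$. Note that $\operatorname{rank}\Omega\le\operatorname{rank}\Sigma$.

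We use two textbook facts about a positive semidefinite matrix $A$:

1. If $Au\ne0$, then $u'Au>0$.
2. $A$ is a sum of at most $\operatorname{rank}A$ terms of the form $aa'$.

Both follow from the Cauchy–Schwarz inequality $(x'Au)^2\le(x'Ax)(u'Au)$. For the first, take $x=Au$. For the second, if $A\neq0$, choose $u$ with $u'Au=1$ and put $a=Au$. Then $A-aa'$ is positive semidefinite and its kernel contains both $\ker A$ and $u$. Its rank is therefore smaller, and induction applies.

## 4 Construction of the reconciliation map

### 4.1 Recovery by rank-one updates

**Theorem 4.1** (Recovery of the true distribution). *Let the true predictive distribution $\mathcal E(\mu,\Sigma,\phi)$ be coherent. Let the base forecast be $\mathcal E(\hat\mu,\hat\Sigma,\phi)$, with any location $\hat\mu$ and any scale matrix satisfying $\operatorname{rank}\hat\Sigma\ge\operatorname{rank}\Sigma$. Then there are $d$ and $G$ for which reconciliation recovers the truth.*

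*Proof.* Write $\Omega=a_1a_1'+\dots+a_ra_r'$ with $r\le\operatorname{rank}\Omega\le\operatorname{rank}\hat\Sigma$. Start from $G=0$ and add one matrix of rank at most one for each $k=1,\dots,r$, as follows.

Before step $k$ we have $\operatorname{rank}G<k\le\operatorname{rank}\hat\Sigma$, so $G$ annihilates some nonzero vector $\hat\Sigma u$ in the column space of $\hat\Sigma$. Scale $u$ so that $u'\hat\Sigma u=1$. Since $G\hat\Sigma u=0$,

$$(G+a_ku')\,\hat\Sigma\,(G+a_ku')'=G\hat\Sigma G'+a_ka_k'.\tag{2}$$

Replace $G$ by $G+a_ku'$.

After $r$ steps, $G\hat\Sigma G'=\Omega$. With $d=\beta-G\hat\mu$, Equation (1) shows that $d+G\hat y$ has the distribution of $b$. □

The rank condition holds automatically when $\hat\Sigma$ is nonsingular. As in PGAH, the result concerns existence, since $d$ and $G$ depend on the unknown true parameters.

### 4.2 Comparison with whitening

PGAH take $G=\Omega_0^{1/2}\hat\Sigma^{-1/2}$, where $\Omega_0^{1/2}$ is a Cholesky factor of $\Omega$ followed by $n-m$ zero columns. Both proofs use Equation (1). Table 1 lists what else they need.

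**Table 1:** *Ingredients of the two proofs.*

| Ingredient | Whitening | Section 4.1 |
|---|---|---|
| Decompose $\Omega$ | Yes | Yes |
| Factorise $\hat\Sigma$ | Yes | No |
| Invert a matrix | Yes | No |
| Pad a factor to match dimensions | Yes | No |
| Repeat a dimension count | No | Yes |
| Modify the argument for singular $\hat\Sigma$ | Yes | No |

The last row involves more than substituting a pseudoinverse. Take $\hat\Sigma=\operatorname{diag}(0,1,1)$ with its symmetric square root, and $\Omega=I_2$. The formula with a Moore–Penrose inverse gives $G\hat\Sigma G'=\operatorname{diag}(0,1)\ne\Omega$, although recovery is possible. Whitening can be repaired by aligning the columns of the two factors, a step that Section 4.1 does not need.

The simplification lies in these ingredients rather than in length, as the whitening formula itself fits on one line. Nor do we claim a new solution matrix. When the $a_k$ are linearly independent, the successive vectors $u$ turn out to be $\hat\Sigma$-orthonormal, so they whiten part of the base forecast.

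The proof never uses that orthonormality, however. If $\hat\Sigma$ is nonsingular, a suitable $u$ exists at every step simply because $m<n$. The update can then be repeated any number of times, including more than $n$, when orthonormality is impossible. For a target such as $\Omega=T^{-1}\sum_{t=1}^Te_te_t'$, one may take $a_t=e_t/\sqrt T$, and no matrix is factorised at all.

### 4.3 Necessity of the assumptions

Theorem 4.3 of PGAH is worded without conditions on the generator or the rank. Read literally, it is false. An affine image of a Gaussian forecast cannot be a nondegenerate Student $t$ distribution, and a forecast supported on a line cannot be spread over a plane. The next result shows that Theorem 4.1 covers all that is true in the literal statement. A point mass is always recovered with $G=0$, so we set that case aside.

**Theorem 4.2** (Exact conditions for recovery). *Let the truth $\mathcal E(\mu,\Sigma,\phi)$ be coherent and not a point mass, and let the base forecast be $\mathcal E(\hat\mu,\hat\Sigma,\hat\phi)$. Some $d$ and $G$ recover the truth if and only if $\operatorname{rank}\hat\Sigma\ge\operatorname{rank}\Sigma$ and there is $c>0$ with $\phi(s)=\hat\phi(cs)$ for all $s\ge0$.*

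*Proof.* See Appendix A.1. □

### 4.4 Recovery by projection

For nonsingular $\hat\Sigma$, define

$$\Omega_*=(S'\hat\Sigma^{-1}S)^{-1},\qquad G_*=\Omega_*S'\hat\Sigma^{-1}.$$

These are the bottom-level scale matrix and the weights of MinT computed from $\hat\Sigma$.

**Theorem 4.3** (Exact conditions for a projection). *Let the truth $\mathcal E(\mu,\Sigma,\phi)$ be coherent and not a point mass. Let the base forecast be $\mathcal E(\mu,\hat\Sigma,\phi)$ with $\hat\Sigma$ nonsingular.*

*(i) A projection recovers the truth if and only if $\Omega-\Omega_*$ is positive semidefinite with rank at most $n-m$.*

*(ii) If $\operatorname{rank}(\hat\Sigma-\Sigma)\le n-m$, then $\Omega=\Omega_*$ and $G_*$ recovers the truth.*

*Proof.* See Appendix A.2. □

The hypothesis in (ii) is the sufficient condition in Theorem 4.4 of PGAH. For singular $\hat\Sigma$ it need not suffice. To see this, let $n-m\ge2$ and take Gaussian distributions with $\hat\Sigma=\Sigma+aa'+vv'$, where $0\ne a\in\mathfrak s$ and $v\notin\mathfrak s$. The base forecast is incoherent and $\operatorname{rank}(\hat\Sigma-\Sigma)=2$. Yet every projection $P=SG$ gives the covariance matrix $\Sigma+aa'+(Pv)(Pv)'\neq\Sigma$.

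## 5 Conclusions

While the reconciliation weights have smaller rank than the base scale matrix, they leave a direction of the base forecast unused. That direction can supply any one outer product of the target scale matrix. Repeating this step proves the recovery theorem for a common generator and a base scale matrix of sufficient rank, with no factorisation or inversion of that matrix. We have not studied how the freedom in choosing the directions affects accuracy when the true parameters must be estimated.

## References

Burer, S. and R. D. C. Monteiro (2003). A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Mathematical Programming* 95(2), 329–357.

Cambanis, S., S. Huang, and G. Simons (1981). On the theory of elliptically contoured distributions. *Journal of Multivariate Analysis* 11(3), 368–385.

Gamakumara, P., A. Panagiotelis, G. Athanasopoulos, and R. J. Hyndman (2018). Probabilistic forecasts in hierarchical time series. Working paper, Monash University.

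Hu, S. and Y. Kang (2026). Coherence is not enough: Aggregation constraints across predictive distributions, forecasts and decisions. arXiv:2609.15167.

Hyndman, R. J., R. A. Ahmed, G. Athanasopoulos, and H. L. Shang (2011). Optimal combination forecasts for hierarchical time series. *Computational Statistics and Data Analysis* 55(9), 2579–2589.

Journée, M., F. Bach, P.-A. Absil, and R. Sepulchre (2010). Low-rank optimization on the cone of positive semidefinite matrices. *SIAM Journal on Optimization* 20(5), 2327–2351. Preprint version: Low-rank optimization for semidefinite convex problems, arXiv:0807.4423.

Kessy, A., A. Lewin, and K. Strimmer (2018). Optimal whitening and decorrelation. *The American Statistician* 72(4), 309–314.

Panagiotelis, A., P. Gamakumara, G. Athanasopoulos, and R. J. Hyndman (2023). Probabilistic forecast reconciliation: Properties, evaluation and score optimisation. *European Journal of Operational Research* 306(2), 693–706. Theorem numbers refer to the manuscript of 20 May 2022.

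Wickramasuriya, S. L. (2021). Probabilistic forecast reconciliation under the Gaussian framework. arXiv:2103.11128.

Wickramasuriya, S. L., G. Athanasopoulos, and R. J. Hyndman (2019). Optimal forecast reconciliation for hierarchical and grouped time series through trace minimization. *Journal of the American Statistical Association* 114(526), 804–819.

## A Proofs of the supplementary theorems

Nothing in this appendix is used in the proof of Theorem 4.1.

### A.1 Proof of Theorem 4.2

We need the classical uniqueness of elliptical parameters (Cambanis et al., 1981), and include a proof.

**Lemma A.1** (Uniqueness of parameters). *Suppose $\mathcal E(\mu,\Sigma,\phi)=\mathcal E(\tilde\mu,\tilde\Sigma,\hat\phi)$ is not a point mass. Then $\tilde\mu=\mu$, and there is $c>0$ with $\tilde\Sigma=c\Sigma$ and $\phi(s)=\hat\phi(cs)$ for all $s\geq0$. If $\hat\phi=\phi$, then $c=1$.*

*Proof.* As functions of $t$, both $\phi(t'\Sigma t)$ and $\hat\phi(t'\tilde\Sigma t)$ are even characteristic functions. They are therefore real, and positive near the origin. Equating the characteristic functions of the two distributions gives $e^{it'(\mu-\tilde\mu)}=1$ for small $t$. Hence $\tilde\mu=\mu$ and

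$$\phi(t'\Sigma t)=\hat\phi(t'\tilde\Sigma t)\qquad\text{for all }t.\tag{3}$$

Since the distribution is not a point mass, the common value in (3) differs from 1 at some $t_0$, and both quadratic forms must be positive there. Restricting (3) to multiples of $t_0$ gives $\phi(s)=\hat\phi(cs)$, with $c=t_0'\tilde\Sigma t_0/t_0'\Sigma t_0$. The same restriction shows that $\phi$ is continuous and not identically 1.

Next, if $p,q\ge0$ and $\phi(ps)=\phi(qs)$ for all $s\ge0$, then $p=q$. Otherwise, say with $p<q$, we would have $\phi(s)=\phi((p/q)^ks)\to\phi(0)=1$ as $k\to\infty$, for every $s$.

By (3), this observation applies to $p=t'\Sigma t$ and $q=t'\tilde\Sigma t/c$ for each $t$, so $\tilde\Sigma=c\Sigma$. If $\hat\phi=\phi$, it also applies to $p=1$ and $q=c$. □

If the conditions of Theorem 4.2 hold, the base forecast equals $\mathcal E(\hat\mu,\hat\Sigma/c,\phi)$ and Theorem 4.1 applies.

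Conversely, suppose $d$ and $G$ recover the truth. By (1), the reconciled forecast has generator $\hat\phi$ and scale matrix $SG\hat\Sigma G'S'$. Lemma A.1 gives the relation between the generators, together with $SG\hat\Sigma G'S'=c\Sigma$. The latter implies $\operatorname{rank}\Sigma\le\operatorname{rank}\hat\Sigma$. □

### A.2 Proof of Theorem 4.3

Applying (1) and Lemma A.1 to $y=Sb$ gives $\mu=S\beta$ and $\Sigma=S\Omega S'$. If $GS=I$, then $G\hat y\sim\mathcal E(\beta,G\hat\Sigma G',\phi)$. By Lemma A.1 again, such a $G$ recovers the truth exactly when $G\hat\Sigma G'=\Omega$.

(i) Let the $n-m$ columns of $U$ be a basis of $\mathfrak s^\perp$, and put $W=U'\hat\Sigma U$, which is positive definite. The solutions of $GS=I$ are the matrices $G=G_*+KU'$ with $K$ an arbitrary $m\times(n-m)$ matrix (compare Wickramasuriya, 2021). Since $G_*\hat\Sigma U=\Omega_*S'U=0$, we obtain the usual Gauss–Markov decomposition

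$$G\hat\Sigma G'=\Omega_*+KWK'.$$

The last term is positive semidefinite with rank at most $n-m$. Conversely, the updates (2), with $K$ and $W$ in place of $G$ and $\hat\Sigma$, produce every positive semidefinite $m\times m$ matrix of rank at most $\operatorname{rank}W=n-m$. This proves (i).

(ii) The space $N=\ker(\hat\Sigma-\Sigma)$ has dimension at least $m$. For $x\in N$ we have $\hat\Sigma x=\Sigma x\in\mathfrak s$, so $N\subseteq\hat\Sigma^{-1}\mathfrak s$. The latter space has dimension $m$, so the two are equal. Hence $(\hat\Sigma-\Sigma)\hat\Sigma^{-1}S=0$, that is, $S=S\Omega\Omega_*^{-1}$. Multiplying on the left by $J$ gives $\Omega=\Omega_*=G_*\hat\Sigma G_*'$. □
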